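# The statistical cost of automatic tree size in gradient tree boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic gradient tree boosting grows each tree while its splits pass an information criterion, and stops when the root fails it. We study its loss for squared error and Gaussian noise. For the criterion of Lunde, Kleppe and Skaug (2020), a fixed learning rate, and a linear model with random coefficients in $m\to\infty$ independent binary features, where $2^m\le n/(\log n)^{22}$, the loss is $(1+o_P(1))2^m/n$. Boosted stumps have loss $O_P(m\log m/n)$ in the same model. For criteria that compare the gain of a split with a threshold between $(\log n)^4$ and $\sqrt n$, and $8\le m\le n$, the worst-case in-sample loss over all designs and additive functions of total variation at most one has exact order $1/\log n$, at every learning rate. The upper bound is an oracle inequality. The lower bound uses eight dependent features and a Lipschitz function of one of them. For fixed $m$ and learning rates up to $1/2$, the same thresholds give a polynomial rate when splits are taken one at a time from all nodes created so far.

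## 1 Introduction

This article asks whether the size of the trees in gradient tree boosting (Friedman, 2001) can be left to a test carried out in each node. Lunde, Kleppe and Skaug (2020), henceforth LKS, derive such a test from the optimism of a greedy split, which they approximate using a Cox–Ingersoll–Ross (CIR) process. Their algorithm needs neither a depth limit nor cross-validation. They give no risk bound, and they remark that the first trees may be too deep. The concern goes back to Friedman, Hastie and Tibshirani (2000), and Lunde and Kleppe (2020) propose a heuristic remedy.

Existing theory does not say how serious the concern is. The classical analyses of boosting assume a linear smoother, or near-exact optimization over a fixed class of base learners (Bühlmann and Yu, 2003; Zhang and Yu, 2005; Bühlmann, 2006). Ki and Guntuboyina (2026) obtain rates for the penalized problem underlying XGBoost and leave the greedy algorithm open.

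More is known about a single tree. Klusowski and Tian (2024) prove the rate $1/\log n$ for CART on additive models with arbitrary feature distributions. Polynomial rates hold under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023), and Xu, Cai and Tan (2026) study stopping rules. Tan, Agarwal and Yu (2022) show that an honest tree suffers from the curse of dimensionality on additive models. Their lower bounds are polynomial in fixed dimension. They also do not apply to boosting, where later trees may correct earlier ones.

We show that this correction can fail, and determine by how much. All results are for squared error and Gaussian noise.

* With the LKS criterion and a fixed learning rate, boosting a linear function with random coefficients in $m$ binary features is asymptotically the same as fitting all $2^m$ cell means, when $m\to\infty$ and $2^m\le n/(\log n)^{22}$ (Theorem 1).
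* With a threshold between $64\log(nm)$ and $\sqrt n$, the algorithm satisfies an in-sample oracle inequality over additive functions, with remainder of order $1/\log n$ (Theorem 2).
* With a threshold between $(\log n)^4$ and $\sqrt n$, that order is attained with eight features, whatever the learning rate (Theorem 3).

In the worst case, the whole ensemble therefore does no better than the known guarantee for one tree.

Section 2 defines the algorithm and Section 3 states the three theorems. Section 4 compares the algorithm with other growth strategies, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Automatic gradient tree boosting

We observe $y_i=f(\mathbf x_i)+\varepsilon_i$, $i=1,\dots,n$, where $\mathbf x_i\in\mathbb R^m$. The errors are independent $N(0,1)$ and independent of the features. Write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$. The *loss* of a fit $F$ is $\|F-f\|^2$. The *variation* of an additive function $g(\mathbf x)=\sum_jg_j(x_j)$ is the sum of the total variations of the $g_j$.

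A node $t$ is a box, and $p_t$ is the fraction of the observations that it contains. A split of $t$ into children $L$ and $R$ defines the unit vector

$$h=\sqrt{p_Lp_R/p_t}\,\big(1_L/p_L-1_R/p_R\big),$$

which we call its *contrast*. For a residual vector $r$, the *gain* of the split is $n\langle r,h\rangle^2$, the reduction in the sum of squares. Let $\Delta_t$ be the largest gain available in $t$. The contrasts of a tree are orthonormal, and the leaf means of a centred $r$ are given by $Pr=\sum_h\langle r,h\rangle h$.

**Algorithm 1.** Fix a learning rate $\delta\in(0,1]$ and put $F_0=\bar y$. For $k=0,1,\dots$:

1. Grow a tree on $r_k=y-F_k$. In each node, find the split of largest gain, with ties going to the lowest feature index, and perform it if the splitting rule accepts.
2. If the root is not split, put $K=k$ and return $F_K$.
3. Otherwise put $F_{k+1}=F_k+\delta P_kr_k$, where $P_k$ belongs to the new tree.

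Each round lowers the training loss:

$$\|r_k\|^2-\|r_{k+1}\|^2=\delta(2-\delta)\|P_kr_k\|^2. \tag{1}$$

We consider two kinds of splitting rule.

**The CIR rule.** For squared error, the LKS criterion accepts when $\Delta_t>\kappa\hat\sigma_t^2$. Here $\hat\sigma_t^2$ is the variance of the residuals in $t$, and $\kappa$ is twice the expected maximum of the CIR processes. At the root, the threshold is divided by $2-\delta$. If the features are binary and $q$ of them vary in $t$, then $\kappa=\kappa_q$ is twice the expected maximum of $q$ independent $\chi^2_1$ variables. Thus $2\le\kappa_q\le2q$ and $\kappa_q=O(\log 2q)$.

**Threshold rules.** A *$\tau$-rule* is any rule that accepts when $\Delta_t>2\tau$ and rejects when $\Delta_t<\tau$. An example is the minimum split gain of standard software, used without a depth limit.

## 3 The loss of the automatic algorithm

### 3.1 The CIR rule fits the saturated model

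**Theorem 1.** *Fix $\delta\in(0,1]$, and let $m\to\infty$ with $2^m\le n/(\log n)^{22}$. Let all feature values be independent and uniform on $\{-1,1\}$. Let $f(\mathbf x)=\sum_j\theta_jx_j$, with the $\theta_j$ drawn independently and uniformly from $[1/(4m),1/(2m)]$. Then Algorithm 1 with the CIR rule satisfies*

$$\|F_K-f\|^2=(1+o_P(1))\frac{2^m}{n},\qquad \min_{k\le K}\|F_k-f\|^2=(1+o_P(1))\frac{2^m}{n}.$$

*If each tree is restricted to its root split, the same rule gives $\|F_K-f\|^2=O_P(m\log m/n)$.*

The cause is not false rejections. Every split in the early trees detects a real effect, but those trees estimate each main effect separately in every node. Their leaves absorb the noise of all $2^m$ cells, and later trees cannot return it because the training loss only decreases.

### 3.2 An oracle inequality

**Theorem 2.** *Let the design and $f$ be arbitrary, and let $64\log(nm)\le\tau\le\sqrt n$. Let $g$ be a fixed additive function of variation $V$. With probability at least $1-C/n$, for every $\tau$-rule and every $\delta\in(0,1]$,*

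$$\|F_K-f\|^2\le\|g-f\|^2+\frac{3V^2}{\log n}+C\big(1+V+\|f-\bar f\|\big)^2\,\frac{\log n}{n^{1/8}},$$

*where $\bar f$ is the sample mean of $f$ and $C$ is an absolute constant.*

The proof starts from the single-tree inequality of Klusowski and Tian (2024). After one round the residual is no longer additive. We therefore compare it with $(1-\delta)^kg$, and show by convexity that the errors of successive trees have a bounded total.

### 3.3 The logarithmic rate is attained with eight features

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $(\log n)^4\le\tau\le\sqrt n$. There are a finitely supported distribution on $\mathbb R^7\times[0,1]$ and a 1-Lipschitz function $f$ of the last feature, both depending only on $n$ and $\tau$, such that for independent draws from this distribution, with probability tending to one,*

$$\min_{k\le K}\|F_k-f\|^2\ge\frac{c}{\log n}$$

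*for every $\tau$-rule and every $\delta\in(0,1]$.*

Constant features may be added to the example. Theorems 2 and 3 therefore show that, for these thresholds and $8\le m\le n$, **the worst-case loss over all designs and additive functions with $V\le1$ has exact order $1/\log n$.** Tuning the learning rate or stopping earlier does not improve it. The case $\delta=1$, $k=1$ gives the same lower bound for a single CART tree stopped by a $\tau$-rule.

In Theorems 1 and 3, the empirical and population masses of all support points agree up to a factor $1+o(1)$. Both theorems therefore also hold for the excess test loss.

The example hides the relevant feature by making $f$ oscillate, so that its best split has a small gain. The other features offer a long sequence of slightly better splits, each visible only after the previous one. This is a staircase in the sense of Abbe et al. (2021); Tan, Klusowski and Balasubramanian (2024) relate such functions to greedy trees. The early trees follow the staircase and leave a small checkerboard error in the fit. Later trees remove the signal by a short route. What remains of the training loss cannot pay for the splits needed to remove the checkerboard.

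## 4 Comparisons with other growth strategies

The thresholds in Theorem 3 work much better when splits are made in a different order. Algorithm 1 makes every significant split of the current tree, even when a larger gain is available elsewhere, and then forgets its nodes. The next algorithm changes both points, in the manner of MARS (Friedman, 1991) and alternating decision trees (Freund and Mason, 1999). It has no depth parameter.

**Algorithm 2.** Start with $F_0=\bar y$ and a list of nodes containing only the root. In round $k$, find the contrast $h_k$ of largest gain among all splits of all listed nodes. Stop if this gain is below $\tau$. Otherwise put $F_{k+1}=F_k+\delta\langle r_k,h_k\rangle h_k$ and add both children to the list.

**Proposition 4.** *Let the design be arbitrary and let $f$ be additive with variation at most $V>0$. Suppose $\delta\le1/2$ and $\tau\ge Cm\log n$, for a large absolute constant $C$. With probability at least $1-1/n$, the output $F$ of Algorithm 2 satisfies*

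$$\|F-f\|^2\le2V^{3/2}(\tau/n)^{1/4}+\tau/n .$$

*The same bound holds if no children are ever added, that is, for boosted stumps.*

The proof adapts the argument of DeVore and Temlyakov (1996) for greedy approximation, and we do not claim that the exponent is optimal. With $\tau=(\log n)^4$ it gives loss $O(n^{-1/4}\log n)$ on the example of Theorem 3.

## 5 Discussion

A local information criterion asks whether a split improves the current tree. Theorems 1 and 3 show that this can be the wrong question for an ensemble, since the same signal may be available to a later tree at a much lower cost.

Several limitations remain. Theorem 1 concerns the published criterion, but Theorems 2 and 3 need larger thresholds. We have not proved consistency of the CIR rule on general additive models, nor a logarithmic lower bound for it in fixed dimension. Theorem 2 and Proposition 4 are in-sample bounds. The distribution in Theorem 3 depends on $n$ and has strongly dependent features. The results do not cover other losses or the variant of Lunde and Kleppe (2020).

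# Appendix

## A Proof of Theorem 1

Write $\ell=\log n$, $N=2^m$ and $\eta=\ell^{-9}$, and note that $m\le2\ell$. Constants may depend on $\delta$. Call the $N$ points of the cube *cells*. Let $\tilde\varepsilon$ and $\rho_k$ be the functions giving the cell means of $\varepsilon$ and $r_k$. Gains depend on $r_k$ only through $\rho_k$, and

$$F_k-f=\tilde\varepsilon-\rho_k. \tag{2}$$

By (1), $\|\rho_k\|$ is nonincreasing.

Chernoff bounds show that, with probability tending to one, every cell has count $(n/N)(1\pm\eta/m)$, noise mean at most $\eta/m$ in absolute value, and noise variance $1\pm\eta$. We work on this event. We shall write

$$\rho_k=\sum_j\theta_{jk}x_j+d_k,$$

where $\theta_{jk}$ is $\theta_j$ times a power of $1-\delta$. Put $\lambda_k=\min_j\theta_{jk}$. Initially $\|d_0\|_\infty\le C\eta\lambda_0$.

Suppose that $\max_j\theta_{jk}\le C\lambda_k$ and $\|d_k\|_\infty\le\ell^{-4}\lambda_k$. On any subcube, the empirical and population means of the linear part then differ by $O(\eta\lambda_k)$. Hence, in a node of depth $l$, a split on a free feature $j$ has gain

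$$n2^{-l}\theta_{jk}^2\big(1+O(\ell^{-4})\big). \tag{3}$$

**Saturated rounds.** While $\lambda_k^2\ge4mN/n$, every gain (3) is at least $7m$. Every threshold is at most $4m$, because $\hat\sigma_t^2\le1+\eta+\|\rho_k\|_\infty^2\le2$. So the leaves are the cells, and $\rho_{k+1}=(1-\delta)\rho_k$.

If $\delta=1$, then $\rho_1=0$; put $k_1=k_2=1$ and skip the next step. Otherwise let $k_1$ be the first round with $\lambda_k^2<4mN/n$. At that round we still have $\|d_{k_1}\|_\infty\le C\eta\lambda_{k_1}$.

**Later rounds.** Each $\log\theta_j$ has a bounded density on an interval of length $\log2$. So, with probability $1-O(m^2\ell^{-3})$, all the numbers

$$\log(\theta_i/\theta_j)\quad(i\ne j),\qquad \tfrac12\log\big(n2^{-l}\theta_j^2/\kappa_{m-l}\big)\quad(0\le l<m)$$

are at distance at least $\ell^{-3}$ from the integer multiples of $\log(1-\delta)$. Assume this too.

Let $k_2$ be the first $k\ge k_1$ with $\lambda_k^2\le N/(nm^2)$. We verify the hypotheses of (3) up to $k_2$ by induction.

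For $k_1\le k<k_2$ we have $\|\rho_k\|_\infty^2\le Cm^3N/n$, so $\hat\sigma_t^2=1+O(\eta)$. By (3) and the separation above, all nodes of a given depth make the same decision. The tree thus splits on the features in decreasing order of $\theta_{jk}$, down to a common depth. This depth exceeds $m/2$, because for $l\le m/2$ the gains are at least $2^{m/2}/(2m^2)>4m$.

The selected coefficients are multiplied by $1-\delta$ and the others are unchanged. Since the largest are selected, all ratios of coefficients stay at most $\max\{2,1/(1-\delta)\}$. The average of the $\log\theta_{jk}$ falls by at least $\delta/2$ per round, while $\lambda_k$ falls in total by a factor $O(m^{3/2})$. Hence $\delta(k-k_1)\le3\log m+C$ throughout. Also

$$\|d_{k+1}\|_\infty\le(1+\delta)\|d_k\|_\infty+C\delta\eta\lambda_{k_1}.$$

It follows that $\|d_k\|_\infty\le C\eta m^3\lambda_{k_1}\le C\eta m^{9/2}\lambda_k\le\ell^{-4}\lambda_k$. This closes the induction.

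**Conclusion.** The algorithm does not stop before $k_2$, and $\|\rho_{k_2}\|^2\le CN/(nm)$. Given the design, $n\|\tilde\varepsilon\|^2$ is $\chi_N^2$. By (2) and monotonicity, the loss is $(1+o_P(1))N/n$, uniformly over $k\ge k_2$.

For earlier rounds, note that the squared distance from $\tilde\varepsilon$ to the affine functions is $\chi^2_{N-m-1}/n=(1+o_P(1))N/n$.

* For $k_1\le k<k_2$, $\rho_k$ is within $o(\sqrt{N/n})$ of a linear function, so the loss is at least $(1-o_P(1))N/n$.
* For $k<k_1$, put $c=(1-\delta)^k$, so that $F_k-f=(1-c)\tilde\varepsilon-c(f-\bar y)$. If $c\le1/\ell$, the distance to the affine functions gives the same bound. If $c>1/\ell$, the second term has norm at least $1/(C\ell\sqrt m)$, which is much larger than $\sqrt{N/n}$.

For stumps the fit is affine. At termination, each of the $m$ root contrasts satisfies $n\langle r_K,h_j\rangle^2=O(\kappa_m)$. Their Gram matrix is within $o(1)$ of the identity in operator norm. So $F_K$ is within squared distance $O(m\log m/n)$ of the least squares fit, whose loss is $\chi^2_{m+1}/n$. ∎

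## B Proof of Theorem 2

### B.1 One tree

The following is the inequality of Klusowski and Tian (2024), with an extra term for nodes that are not split.

**Lemma 5.** *Grow a tree on a centred vector $r$ with a $\tau$-rule, and let $P^{(l)}$ belong to the tree truncated at depth $l$. For every additive $g$ of variation $V$ and every $D\ge1$,*

$$\|r-P^{(D)}r\|^2\le\|r-g\|^2+V^2/D+V\sqrt{2^D\tau/n}.$$

*Proof.* On the sample, $g$ is a constant plus a combination of indicators $1\{x_j\le s\}$ whose absolute coefficients sum to at most $V$. Let $r_t$ be $r$ centred within $t$ and set to zero outside $t$. For any split of $t$,

$$\langle r_t,1_L\rangle=\sqrt{p_Lp_R/p_t}\,\langle r,h\rangle .$$

Hence $2\langle r_t,g\rangle\le V\sqrt{p_t\Delta_t/n}$.

Put $E_l=\|r-P^{(l)}r\|^2-\|r-g\|^2$. Centring $r-g$ within each leaf of the truncated tree only reduces its norm, so $E_l\le\sum_t2\langle r_t,g\rangle$, summed over those leaves. Apply the Cauchy–Schwarz inequality separately to the leaves that are split next and to the others. There are at most $2^l$ of the latter, each with $\Delta_t\le2\tau$. For $l<D$ this gives

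$$E_l\le V\sqrt{E_l-E_{l+1}}+u,\qquad u=V\sqrt{2^D\tau/n}.$$

If $E_D>u$, then $1/(E_{l+1}-u)-1/(E_l-u)\ge1/V^2$ for each $l<D$. So $E_D-u\le V^2/D$. ∎

### B.2 The training loss

Shift $g$ to have sample mean $\bar f$, which does not increase $\|g-f\|$. Put $g_0=g-\bar f$, so that $\|g_0\|\le V$. Let $D=\lceil\frac14\log_2n\rceil$ and $c_k=(1-\delta)^k$. For $k\ge K$ put $P_k=0$. Lemma 5 applies to these trivial trees too.

Call round $k$ *early* if $c_k>1/n$. Write $P_k=P_k'+P_k''$, where $P_k'=P_k^{(D)}$ in early rounds and $P_k'=0$ otherwise.

The vectors $w_k=r_k-c_kg_0$ satisfy

$$w_{k+1}=(1-\delta)w_k+\delta(r_k-P_kr_k).$$

By convexity,

$$\|w_{k+1}\|^2\le\|w_k\|^2+\delta\big(\|r_k-P_k'r_k\|^2-\|w_k\|^2\big)-\delta\|P_k''r_k\|^2 .$$

In early rounds, Lemma 5 applied to $c_kg_0$ bounds the bracket by $c_k^2V^2/D+2c_kVn^{-1/8}$. In other rounds the bracket is at most $2c_kV\|r_0\|$.

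Now $\sum\delta c_k^2\le\sum\delta c_k=1$, and the rounds that are not early contribute at most $1/n$ to the last sum. Also $w_k\to r_K$ and $\|w_0\|\le\|y-g\|$. With $T=\sum_k\delta\|P_k''r_k\|^2$, we obtain

$$\|y-F_K\|^2+T\le\|y-g\|^2+\frac{3V^2}{\log n}+\frac{2V}{n^{1/8}}+\frac{2V\|r_0\|}{n}. \tag{4}$$

### B.3 The noise

There are at most $(4nm)^s$ trees with $s$ splits, and $\Pr(\chi_s^2>x)\le2^{s/2}e^{-x/4}$. So, with probability at least $1-C/n$, every tree with $s$ splits satisfies $n\|P\varepsilon\|^2\le16s\log(nm)\le s\tau/4$.

Each accepted split contributes at least $\tau/n$ to $\|P_kr_k\|^2$. In early rounds it follows that

$$\|P_k'\varepsilon\|\le n^{-1/8},\qquad\|P_k''\varepsilon\|\le\|P_k\varepsilon\|\le n^{-1/8}+\tfrac12\|P_k''r_k\|.$$

In other rounds the terms $n^{-1/8}$ are absent. There are at most $1+\delta^{-1}\log n$ early rounds, so

$$2\langle\varepsilon,F_K-\bar y\rangle\le T+4n^{-1/8}(1+\log n)\|r_0\|. \tag{5}$$

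Finally,

$$\|F_K-f\|^2-\|g-f\|^2=\|y-F_K\|^2-\|y-g\|^2+2\langle\varepsilon,F_K-\bar y\rangle+2\bar\varepsilon^2-2\langle\varepsilon,g_0\rangle .$$

With probability at least $1-C/n$, the last two terms total at most $C(1+V)\sqrt{\log n/n}$, and $\|r_0\|\le\|f-\bar f\|+2$. On inserting (4) and (5), $T$ cancels and the theorem follows. ∎

## C Proof of Theorem 3

Here $C$ denotes absolute constants. The small absolute constant $\gamma>0$ is chosen last, and $C$ does not depend on it. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\gamma$ fixed, uniformly in $\delta$ and in the rule.

### C.1 The construction

Let $C_1$ be a large multiple of 4. For an integer $D$, put

$$Q=C_1D,\quad N=Q2^D,\quad b=\frac1{8\sqrt D},\quad b_0=\frac1{50\sqrt Q},\quad M=2\Big\lceil\frac{\sqrt Q}{\gamma}\Big\rceil,\quad a=\frac1{8M}.$$

Take the largest $D$ with $a^2n/N\ge1000\tau$. Then $D\asymp\log n$ and

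$$1000\tau\le a^2n/N\le3000\tau. \tag{6}$$

Let $\omega_1,\dots,\omega_D$ be independent fair signs. Define a stopped walk by $W_l=0$ for $l\le1$ and

$$W_l=W_{l-1}+bA_l\,\omega_{l-1}\omega_l,\qquad A_l=1\{|W_i|\le1/4\text{ for all }i\le l-4\}.$$

Put $W=W_D$ and $G=A_D$. Then $|W|\le1/4+4b\le1/2$, and Kolmogorov's maximal inequality gives $\Pr(G=1)\ge3/4$.

Given $\omega$, draw $I\in\{1,\dots,Q\}$ with probabilities $(1+W\omega_1(-1)^i)/Q$. Independently draw fair signs $Z$ and $\zeta$, and $B\in\{1,\dots,M\}$ with probabilities $\pi_i$ proportional to $\min(i,M+1-i)$. Define

$$S=\omega_1(-1)^I,\qquad\chi=\omega_{D-3}\omega_{D-2}\omega_{D-1}\omega_D(-1)^{\lceil I/2\rceil},$$

$$\psi=G(\chi+\zeta)/2,\qquad J=G(\chi-\zeta)/2,\qquad\theta=b_0/\Pr(G=1),$$

$$\varphi=S+b_0\omega_1+\theta Z|\psi|+\gamma\psi .$$

The features are

$$x_1=\sum_{l\text{ odd}}2^{-l}\omega_l,\quad x_2=\sum_{l\text{ even}}2^{-l}\omega_l,\quad x_3=I,\quad x_4=Z,\quad x_5=ZS,$$

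$$x_6=Z(2\cdot1\{\psi=1\}-1),\quad x_7=Z(2\cdot1\{\psi=-1\}-1),\quad x_8=a(8B-6+\varphi).$$

The regression function is $f=a\varphi$. Since $|\varphi|\le2$, it is the restriction of a triangular wave in $x_8\in[0,1]$ with slopes $\pm1$.

We use three properties of this distribution.

* Reversing all the $\omega_l$ leaves $W$ and $G$ unchanged. Reversing those with odd $l$ changes the sign of $W$ and leaves $G$ unchanged. In particular $\mathrm E[W]=\mathrm E[GW]=0$.
* We have $\mathrm E[S\mid\omega]=W$. Given $(\omega,S,Z)$, the sign $\chi$ is fair. So $\psi$ takes each of the values $\pm1$ with conditional probability $G/4$, and $\mathrm E[J\mid\omega,S,Z,\psi]=0$.
* Consequently $S$, $\psi$, $Z$ and $\omega_1$ are independent and centred, and $\mathrm E\varphi=0$.

### C.2 A good event

Call the values of $(\omega,I,Z,\zeta,B)$ *cells*. Every box is a union of cells. By (6), each cell has expected count at least $\tau/C$. Put $\eta=CM\sqrt{\log n/\tau}=O(1/\log n)$. With probability tending to one, every cell count is within a factor $1\pm\eta$ of its expectation, and every cell mean of the noise is at most $a\eta$ in absolute value.

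**Lemma 6.** *With probability tending to one, every box $t$ and every contrast $h$ satisfy*

$$|\langle J,1_t\rangle|\le C\sqrt{p_t/N},\qquad|\langle J,h\rangle|\le C/\sqrt N. \tag{7}$$

*Proof.* We first show that $|\mathrm E[J1_t]|\le C/N$. The variable $J$ is nonzero only when $G=1$ and $\zeta=-\chi$, and then $J=\chi$ and $\psi=0$. On this event, $x_4,\dots,x_8$ are functions of $(Z,B,S,\omega_1)$. Fix these four variables.

The sum of $(-1)^{\lceil i/2\rceil}$ over the $i$ of one parity in an interval is $0$ or $\pm1$. It therefore suffices to bound by a constant the sum of

$$G\,\omega_{D-3}\omega_{D-2}\omega_{D-1}\omega_D\,(1+WS)$$

over a rectangle in $(x_1,x_2)$.

Fixing $\omega_1,\dots,\omega_{D-4}$ fixes all the $A_l$ and leaves a $4\times4$ grid of values of $(x_1,x_2)$. Expand the summand in the last four signs. Every monomial contains a sign with odd index and a sign with even index. So the sum vanishes along every complete row and column of the grid. Only grids that the rectangle cuts in both directions contribute, and there are at most four of these.

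Also $|\mathrm E[J1_t]|\le\Pr(t)$, so $|\mathrm E[J1_t]|\le C\sqrt{\Pr(t)/N}$. Bernstein's inequality and a union bound over at most $n^{16}$ boxes add at most $C\sqrt{\Pr(t)\log n/n}$, and $N\log n\le n$. This proves the first bound. The second follows from $|\langle J,h\rangle|\le|\langle J,1_L\rangle|/\sqrt{p_L}+|\langle J,1_R\rangle|/\sqrt{p_R}$. ∎

On these events the rest of the proof is deterministic.

### C.3 The state and the strength of a split

Let $\rho_k$ give the cell means of $r_k/a$. We show by induction that $\rho_k$ is close to a function of the form

$$e=u(S+b_0\omega_1)+v\theta Z|\psi|+\alpha\psi+\beta J,$$

starting from $(u,v,\alpha,\beta)=(1,1,\gamma,0)$. Let $d_k=\|\rho_k-e\|_\infty$, so that $d_0\le C\eta$. Let $k_0$ be the first round with $u<\gamma^{2/3}$.

**Lemma 7.** *Each round $k<k_0$ has one of two types, and all rounds of type A come first.*

* *Type A multiplies $u$ and $\alpha+\beta$ by $1-\delta$, and leaves $v$ and $\alpha-\beta$ unchanged.*
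* *Type B multiplies $u$, $v$ and $\alpha$ by $1-\delta$, and leaves $\beta$ unchanged.*

*Type A occurs only if $u\ge0.49$, and type B only if $u\le0.51$. Moreover $d_k=O(\eta)$ for $k\le k_0$.*

These updates keep $u\le v\le1$, $|\beta|\le\gamma$ and $\gamma u/2\le\alpha\le\gamma$.

To prove the lemma, assume $d_k\le(\log n)^{-3/4}$, which is $o(b_0)$. We show below that the round has one of the two types and that

$$d_{k+1}\le(1+C\delta)d_k+C\delta\eta. \tag{8}$$

Since $u=(1-\delta)^k$, we have $\delta k_0\le1+\log(1/\gamma)$. So (8) gives $d_k=O(\eta)$ and closes the induction.

Define the *strength* of a split of $t$ by

$$\Gamma=\frac{|\mathrm{Cov}(e,1_L\mid t)|}{\sqrt{\Pr(L\mid t)\Pr(R\mid t)}}=\sqrt{\Pr(L\mid t)\Pr(R\mid t)}\;\big|\mathrm E[e\mid L]-\mathrm E[e\mid R]\big| .$$

The gain of the split is $a^2np_t(\Gamma+o(b_0))^2$, uniformly over nodes and splits. Four facts will be used repeatedly.

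**(a)** *In a node defined without $x_8$, splits on $x_8$ have $\Gamma\le C/M\le C\gamma b_0$.*

The left child is $\{B<i\}\cup\{B=i,\varphi\le s\}$, and $B$ is independent of everything else. Put $q=\Pr(\varphi\le s\mid t)$. The covariance is at most $C\pi_i\min(q,1-q)$ in absolute value. The children have conditional probabilities at least $q\Pr(B\le i)$ and $(1-q)\Pr(B\ge i)$. Finally, $\pi_i^2\le CM^{-2}\Pr(B\le i)\Pr(B\ge i)$.

**(b)** *In a node defined without $x_3$, splits on $x_3$ have $\Gamma\le C\,\mathrm{osc}(e)/\sqrt Q$, where $\mathrm{osc}(e)$ is the length of the range of $e$ in the node.*

In such a node $\lceil I/4\rceil$ is uniform and independent of $e$. So the absolute covariance is at most $\mathrm{osc}(e)\min\{4/Q,\Pr(L\mid t),\Pr(R\mid t)\}$.

**(c)** *In a node defined by $(\omega,I)$, the split on $x_j$, $4\le j\le7$, has $\Gamma=v\theta\,\big|\mathrm E[\,|\psi|Zx_j\mid t]\big|\le2b_0/3$.*

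Each of these features is $Z$ times a sign that does not depend on $Z$, and $\mathrm E[\,|\psi|\mid\omega,I]\le1/2$.

**(d)** *Suppose that the empirical means of $\rho_k$ at the values of one feature, centred within a node, lie in $[\lambda,2\lambda]$ on one side of a point and in $[-2\lambda,-\lambda]$ on the other. Then the best split on that feature is at this point.*

Let $H(p)$ be the absolute cumulative sum of the centred residual up to mass fraction $p$, interpolated linearly. To the left of the point, $H'/H\ge1/(2p)$, so $H(p)/\sqrt{p(1-p)}$ is strictly increasing. The right side is symmetric.

### C.4 The root

We have $\mathrm E[e\mid\omega]=u(W+b_0\omega_1)$. Consider a node that fixes an initial segment of $\omega$ and leaves $\omega_{l-1}$ and $\omega_l$ free. The term $A_l\omega_{l-1}\omega_l$ then has mean zero given $x_1$, and also given $x_2$. Indeed, one of its two signs belongs to the other feature, and $A_l$ depends on neither.

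At the root it follows that $\mathrm E[e\mid x_1]=ub_0\omega_1$ and $\mathrm E[e\mid x_2]=0$.

For $x_3$, expand $\mathrm E[e1\{I=i\}]$ as an expectation over $\omega$. The terms that are odd in $\omega$ vanish. The others are multiples of $\mathrm E[W]$ and $\mathrm E[G\omega_{D-3}\cdots\omega_D]$, which are zero.

By (c), $x_4$ has strength $vb_0/2$, and $x_5,x_6,x_7$ have strength zero. By (a) and $u\ge\gamma^{2/3}$, the feature $x_8$ is not competitive.

By (d), the root is therefore split on $\omega_1$, which we call type A, or on $Z$, which we call type B. The gain far exceeds $2\tau$. While $v=1$, comparing $ub_0$ with $b_0/2$ gives the conditions on $u$ in Lemma 7.

### C.5 Rounds of type A

Here $v=1$ and $u\ge0.49$. Consider a node that fixes $\omega_1,\dots,\omega_l$, where $1\le l<D$ and $A_{l+1}=1$.

By the observation in C.4, the conditional mean of $e$ given the feature containing $\omega_{l+1}$ is a constant plus $ub\,\omega_l\omega_{l+1}$. Given the other of $x_1,x_2$, it is constant. By (a)–(c), all remaining features have strength at most $b/4$ if $C_1$ is large. By (d), the best split is on $\omega_{l+1}$. Its gain is at least $a^2n2^{-D}b^2/5\ge a^2n/N$, so it is accepted.

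This continues until $A_{l+1}=0$, in which case $G=0$, or until $l=D$, in which case $G=1$. Take such a node, intersected with an interval of at least two values of $I$. Now $W$ is constant, and splits on $x_1$ and $x_2$ have strength zero or do not exist.

The masses of the values of $I$ are within a factor 3 of each other. Consider cutting off the first value, whose conditional mass $p$ lies in $[1/(3Q),3/4]$. The values of opposite parity carry at least a quarter of the remaining mass. So the means of the two children differ by at least $u/2-\gamma\ge1/5$, and

$$\Gamma^2\ge p/100\ge(2b_0)^2 .$$

By (a) and (c), the best split is on $x_3$. Since $p\Pr(t)\ge1/(2N)$, its gain is at least $(1-o(1))a^2n/(200N)>2\tau$. The tree thus separates all values of $I$.

Consider a node reached in this way.

* If $G=0$, then $e$ is constant on it. Whatever further splits are made, the fit is within $d_k$ of $e$.
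* If $G=1$, the node has probability at most $3/(2N)$, and $e$ is within $\gamma+o(1)$ of a constant. By (6), all gains are at most $C\gamma^2\tau<\tau$, so it is a leaf.

In units of $a$, the fitted tree is therefore within $d_k+C\eta$ of

$$u(S+b_0\omega_1)+\tfrac12(\alpha+\beta)G\chi .$$

Since $G\chi=\psi+J$, this gives the update of type A and (8).

### C.6 Rounds of type B

We show that the tree determines $Z$, $S$, $\psi$ and $\omega_1$, in this order. The nodes involved have probability bounded away from zero, so the selected splits are all accepted.

*Given $Z$.* The feature $x_5$ has strength $u+o(1)$. The features $x_6$ and $x_7$ have strength at most $2\gamma+o(1)$, since $S$ and $\psi$ are independent. The others have strength $o(1)$, by C.4 and (a). So $S$ is determined next.

*Given $Z$ and $S$, while $\psi$ is undetermined.* The node allows $\psi\in\{-1,0,1\}$, $\{-1,0\}$ or $\{0,1\}$. Since $\Pr(\psi=1)\in[3/16,1/4]$, one of $x_6,x_7$ has strength at least $0.4\alpha-o(1)$.

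In the node, the conditional mean of $\psi$ given $\omega$ is $0$, $-G/3$ or $G/3$ respectively, and that of $J$ is zero. So $x_1$ and $x_2$ have strength at most $\alpha/6+o(1)$. By (a) and (b), $x_3$ and $x_8$ have strength $o(1)$. As $\alpha\ge\gamma^{5/3}/2$, the tree determines $\psi$.

*Given $Z$, $S$ and $\psi$.* Now $e$ is a constant plus $ub_0\omega_1+\beta J$, and $J$ has mean zero given $\omega$. The split on $\omega_1$ has strength $ub_0$, and by (d) it is the best split on $x_1$.

Reversing the signs with odd index changes the conditional probability of $\omega$ by a factor of at most 3. So $|\mathrm E[\omega_1\mid x_2]|\le1/2$ in the node, and $x_2$ has strength at most $ub_0/2$. By (a) and (b), $x_3$ and $x_8$ have strength at most $C\gamma b_0$. Hence $\omega_1$ is determined next.

*Further splits.* In the resulting nodes, $\rho_k$ is within $d_k$ of a constant plus $\beta J$. By (6), every accepted split, in any round, satisfies

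$$|\langle\rho_k,h\rangle|\ge(3000N)^{-1/2}. \tag{9}$$

By (7), $\beta J$ supplies at most half of this bound when $\gamma$ is small. The remainder supplies at most $2d_k\sqrt{\min(p_L,p_R)}$. So both children of any further split have mass at least $1/(CNd_k^2)$. By (7) again, the mean of $J$ on every leaf is at most $C(d_k+\eta)$ in absolute value.

The fitted tree is thus within $C(d_k+\eta)$ of $e-\beta J$. This gives the update of type B and (8).

Both $Z$ and $\omega_1$ are constant on the leaves. The round therefore multiplies the empirical gains of both root splits by exactly $(1-\delta)^2$. So $Z$ wins again in the next round, if that round precedes $k_0$. This proves Lemma 7.

### C.7 The remaining error is not removed

Let $u_A\le0.51$ be the value of $u$ after the last round of type A. At that time $\alpha+\beta=\gamma u_A$ and $\alpha-\beta=\gamma$. Hence $\beta\le-\gamma/5$ at round $k_0$.

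The variable $J$ is orthogonal to the other terms of $e$, and $\mathrm EJ^2\ge3/8$. Therefore

$$\langle\rho_{k_0},J\rangle\le-3\gamma/40+o(1),\qquad\|\rho_{k_0}\|^2\le C\gamma^{4/3}.$$

We need no description of the later trees. By (7) and (9), every accepted contrast satisfies $|\langle J,h\rangle|\le C|\langle\rho_k,h\rangle|$. Summing over all splits in rounds $i\ge k_0$ and using (1), we get for every $k\ge k_0$

$$|\langle\rho_k-\rho_{k_0},J\rangle|\le C\sum_{i\ge k_0}\sum_h\delta\langle\rho_i,h\rangle^2\le C\|\rho_{k_0}\|^2\le C\gamma^{4/3}.$$

For small $\gamma$ it follows that $\|\rho_k\|\ge|\langle\rho_k,J\rangle|\ge\gamma/20$. For $k<k_0$, the bound $\|\rho_k\|\ge\gamma/20$ follows from $u\ge\gamma^{2/3}$.

Finally, $\|F_k-f\|\ge a(\|\rho_k\|-\eta)$ and $a^2\ge\gamma^2/(C\log n)$. ∎

## D Proof of Proposition 4

Put $\lambda=\sqrt{\tau/n}$. There are at most $mn^{2m+1}$ contrasts. With probability at least $1-1/n$, all of them satisfy $|\langle\varepsilon,h\rangle|\le\lambda/6$, and $|\bar\varepsilon|\le\lambda$.

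Put

$$e_k=(f-\bar f)-(F_k-\bar y),\qquad c_k=|\langle r_k,h_k\rangle|,\qquad b_k=V+\delta\sum_{i<k}c_i.$$

The list always contains the root and every node used earlier. So $e_k$ is a combination of currently available contrasts whose absolute coefficients sum to at most $b_k$. Hence

$$\|e_k\|^2\le b_k(c_k+\lambda/6).$$

Before termination $c_k\ge\lambda$. Since $\delta\le1/2$,

$$\|e_{k+1}\|^2\le\|e_k\|^2-\delta\big(\tfrac53-\delta\big)c_k^2\le\|e_k\|^2-\tfrac76\delta c_k^2\le\|e_k\|^2(1-\delta c_k/b_k).$$

As $b_{k+1}=b_k(1+\delta c_k/b_k)$, the product $b_k\|e_k\|^2$ is nonincreasing, and so is at most $V^3$.

At termination $\|e_K\|^2\le\frac76\lambda b_K$, which gives $\|e_K\|^4\le\frac76\lambda V^3$. The loss equals $\|e_K\|^2+\bar\varepsilon^2$, and the bound follows. ∎
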